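\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\bf\large A short proof of the Xing--Ranneby conditions for\\ Bayesian exponential consistency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

\begin{center}
{\large\bf Abstract}
\vspace{4mm}

\begin{minipage}{12cm}
For a true density in the Kullback--Leibler support of the prior, Xing and Ranneby \cite{xr} characterized exponential decay of posterior probabilities by fractional moments of the integrated likelihood ratio and by prior-averaged errors of tests. Results of this kind are usually proved by estimating the numerator and the denominator of the posterior separately. We give a short self-contained proof of their theorem that needs no lower bound for the denominator. The prior selects a single density close to the true one, and the law of large numbers is applied to that density alone. The argument also covers convergence in probability and loses nothing in the exponents.
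\end{minipage}
\end{center}

\vspace{5mm}

\section{Introduction}

Consider a space $\F$ of probability densities with respect to a $\sigma$-finite measure $\mu$ on a sample space $\X$, and a prior probability $\Pi$ on $\F$. As usual, $f(x)$ is taken to be jointly measurable in $(f,x)$, and all sets considered are measurable. We write $P_f^\infty$ for the law of an independent sequence with common density $f$, and $E_f$ for the corresponding expectation. The observations $X_1,X_2,\dots$ have law $P_{f_0}^\infty$, to which the words ``almost surely'' and ``in probability'' refer. In terms of the likelihood ratio $R_n(f)=\prod_{i=1}^n f(X_i)/f_0(X_i)$, the posterior probability of $A\subset\F$ is
$$\Pi\bigl(A\,\big|\,X_1,\dots,X_n\bigr)
=\frac{\int_A\prod_{i=1}^n f(X_i)\,\Pi(df)}{\int_\F\prod_{i=1}^n f(X_i)\,\Pi(df)}
=\frac{\int_A R_n(f)\,\Pi(df)}{\int_\F R_n(f)\,\Pi(df)}.$$
Put $K(f_0,g)=\int f_0\log(f_0/g)\,d\mu$. One says that $f_0$ belongs to the Kullback--Leibler support of $\Pi$ when all the sets $\{g:K(f_0,g)<\varepsilon\}$, $\varepsilon>0$, have positive prior mass.

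This condition goes back to Schwartz \cite{sch}, who deduced weak consistency from it. Hellinger consistency needs further hypotheses, such as those of Barron, Schervish and Wasserman \cite{bsw}, Ghosal, Ghosh and Ramamoorthi \cite{ggr} and Walker \cite{wal}. Barron \cite{bar} used tests to characterize the sets whose posterior probability decays exponentially; see also Choi and Ramamoorthi \cite[Theorem 3.11]{cr}. Xing and Ranneby \cite{xr} found the characterization stated below as Theorem \ref{thm:1}, and derived Barron's theorem and several sufficient conditions from it.

To prove necessity, Xing and Ranneby split the set of densities in two and bound a moment for each part. To prove sufficiency, they bound the numerator of the posterior by Markov's inequality and the Borel--Cantelli lemma. They then import the fact that, for every $\varepsilon>0$,
\begin{equation}\label{eq:den}
\int_\F R_n(f)\,\Pi(df)>e^{-n\varepsilon}\quad\text{for all large $n$, almost surely.}
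\end{equation}
This is Lemma 4 of \cite{bsw}; see also Ghosh and Ramamoorthi \cite[Lemma 4.4.1]{gr}. Its proof has to control a whole neighborhood of $f_0$ at once. One either applies the strong law to every density in the neighborhood, interchanges the null sets and uses Fatou's lemma, or applies Jensen's inequality and the strong law to a prior-averaged log-likelihood, as in Ghosal and van der Vaart \cite[Chapter 6]{gv}. The separate treatment of numerator and denominator is still the standard one; see Bariletto and Walker \cite{bw} for a recent instance.

In this note we neither assume nor prove (\ref{eq:den}), and we do not even need the denominator to be positive. We show that a certain series converges almost surely for $\Pi$-almost every density, and then choose \emph{one} such density near $f_0$. We also order the implications so that no splitting is needed. The proof thus consists of three displayed estimates, and it uses only Tonelli's theorem, Jensen's inequality and the strong law for one sequence of real random variables.

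Several ingredients are borrowed. The exceptional sets in the necessity part are those of \cite{xr}. Passing from a prior average to prior-almost every parameter is the device behind Doob's theorem \cite{doob}, and comparing $f_0$ with a fixed density by the law of large numbers is familiar from Stein's lemma in hypothesis testing. Closest in spirit is Kleijn \cite{kl} (Lemma 2.2, Example 3.2 and Theorem 4.2 of the arXiv version). He bounds the expected posterior under a local prior mixture and carries the bound over to the true distribution by remote contiguity. In our argument no mixture has to be compared with the true distribution. We are not aware of an earlier proof that selects a single density in this way.

\section{Exponential Consistency of Posterior Distributions}

We first prove the almost sure theorem, then draw two consequences, and end with convergence in probability.

Given sets $A_n\subset\F$, write $\pi_n=\Pi(A_n\,|\,X_1,\dots,X_n)$, regarded also as a function on $\X^n$. Where the first quotient defining the posterior has no meaning, give $\pi_n$ any fixed value in $[0,1]$. The function $m_n(x)=\int_\F\prod_{i=1}^n f(x_i)\,\Pi(df)$ is a probability density on $\X^n$, hence finite $\mu^n$-almost everywhere. We use Bayes' formula only in the product form
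\begin{equation}\label{eq:bayes}
\pi_n m_n=\int_{A_n}\prod_{i=1}^n f(x_i)\,\Pi(df),
\qquad
\pi_n\int_\F R_n(f)\,\Pi(df)=\int_{A_n}R_n(f)\,\Pi(df).
\end{equation}
The first identity holds $\mu^n$-almost everywhere, both sides being zero where $m_n=0$. Dividing it by $\prod_{i=1}^n f_0(x_i)$ gives the second almost surely.

For $D_n\subset\X^n$ put $D_n^c=\X^n\setminus D_n$, and identify $D_n$ with the event $\{(X_1,\dots,X_n)\in D_n\}$. Call the sequence $\{D_n\}$ \emph{negligible} if $P_{f_0}^\infty(\limsup D_n)=0$, that is, if almost surely only finitely many $D_n$ occur.

\begin{thm}[Xing and Ranneby \cite{xr}]\label{thm:1}
Let $f_0$ belong to the Kullback--Leibler support of $\Pi$. For any sequence of sets $A_n\subset\F$, the five conditions below are equivalent.
\begin{itemize}
\item[\rm(i)] For some $\beta_0>0$, we have $e^{n\beta_0}\pi_n\to0$ almost surely.

\item[\rm(ii)] For some $\beta_1>0$, we have $P_{f_0}^\infty\{\pi_n>e^{-n\beta_1}\text{ infinitely often}\}=0$.

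\item[\rm(iii)] For some $0<\alpha_1\le1$, some $\beta_2>0$ and some negligible $\{D_n\}$,
$$E_{f_0}\Big[\Big(1_{D_n^c}\int_{A_n}R_n(f)\,\Pi(df)\Big)^{\alpha_1}\Big]\le e^{-n\beta_2}\quad\text{for all large }n.$$

\item[\rm(iv)] Every $0<\alpha\le1$ admits a $\beta_\alpha>0$ and a negligible $\{D_n\}$ with
$$E_{f_0}\Big[\Big(1_{D_n^c}\int_{A_n}R_n(f)\,\Pi(df)\Big)^{\alpha}\Big]\le e^{-n\beta_\alpha}\quad\text{for all large }n.$$

\item[\rm(v)] For some $\beta_3>0$ and some negligible $\{D_n\}$,
$$\int_{A_n}P_f^\infty(D_n^c)\,\Pi(df)\le e^{-n\beta_3}\quad\text{for all large }n.$$
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We follow the cycle (i) $\Rightarrow$ (ii) $\Rightarrow$ (v) $\Rightarrow$ (iv) $\Rightarrow$ (iii) $\Rightarrow$ (i). Clearly (i) gives (ii) with $\beta_1=\beta_0$, and (iv) gives (iii).

\medskip
(ii) $\Rightarrow$ (v). The sets $D_n=\{\pi_n>e^{-n\beta_1}\}$ form a negligible sequence. By Tonelli's theorem and (\ref{eq:bayes}), for every $n$,
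\begin{equation}\label{eq:test}
\int_{A_n}P_f^\infty(D_n^c)\,\Pi(df)=\int_{D_n^c}\pi_n m_n\,d\mu^n\le e^{-n\beta_1}.
\end{equation}

(v) $\Rightarrow$ (iv). Since $E_{f_0}[1_{D_n^c}R_n(f)]\le P_f^\infty(D_n^c)$, Jensen's inequality and Tonelli's theorem give, for all large $n$,
$$E_{f_0}\Big[\Big(1_{D_n^c}\int_{A_n}R_n(f)\,\Pi(df)\Big)^{\alpha}\Big]
\le\Big(\int_{A_n}P_f^\infty(D_n^c)\,\Pi(df)\Big)^\alpha\le e^{-n\alpha\beta_3}.$$

(iii) $\Rightarrow$ (i). Write $\alpha=\alpha_1$, and let the bound in (iii) hold for $n\ge N$. Take any $0<\beta_0<b<\beta_2/\alpha$, and for $g\in\F$ put
$$T_n(g)=e^{nb}\,1_{D_n^c}\,\pi_n\,R_n(g).$$
Use Tonelli's theorem and Jensen's inequality for $\Pi$, and then (\ref{eq:bayes}) and (iii):
$$\int_\F E_{f_0}\Big[\sum_{n\ge N}T_n(g)^\alpha\Big]\Pi(dg)
\le\sum_{n\ge N}E_{f_0}\Big[\Big(\int_\F T_n(g)\,\Pi(dg)\Big)^\alpha\Big]
\le\sum_{n\ge N}e^{n(\alpha b-\beta_2)}<\infty.$$
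So the expectation on the left is finite for $\Pi$-almost every $g$. By the support condition it is finite for some $g$ with $K(f_0,g)<b-\beta_0$. Fix this $g$. Almost surely the series $\sum_{n\ge N}T_n(g)^\alpha$ converges, and hence $T_n(g)\to0$.

The variable $\log(f_0/g)(X_1)$ is integrable, because its negative part is at most $(g/f_0)(X_1)$ and its mean $K(f_0,g)$ is finite. By the strong law, $n^{-1}\log R_n(g)\to-K(f_0,g)>\beta_0-b$ almost surely. Thus $e^{n\beta_0}\le e^{nb}R_n(g)$ for all large $n$, and $T_n(g)\to0$ yields
\begin{equation}\label{eq:main}
e^{n\beta_0}\,1_{D_n^c}\,\pi_n\longrightarrow0\quad\text{almost surely.}
\end{equation}
As $\{D_n\}$ is negligible, almost surely $1_{D_n^c}=1$ for all large $n$. This proves (i).
\end{proof}

The inequality $E_{f_0}[1_{D_n^c}R_n(f)]\le P_f^\infty(D_n^c)$ holds because its left side is the $P_f^\infty$-probability of $D_n^c\cap\{\prod_{i=1}^n f_0(x_i)>0\}$. It appears as an equality in \cite{xr}, but it can be strict when $f$ puts mass on $\{f_0=0\}$. The cycle above needs only the inequality.

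Keeping track of the constants shows that the conditions also describe the same rate of decay.

\begin{cor}\label{cor:1}
Let $f_0$ belong to the Kullback--Leibler support of $\Pi$, and let the conditions of Theorem \ref{thm:1} hold. Denote by $\beta_0^*,\beta_1^*,\beta_3^*\in(0,\infty]$ the suprema of the constants admissible in {\rm(i)}, {\rm(ii)} and {\rm(v)}, and by $\beta^*(\alpha)$ the supremum of those admissible in {\rm(iv)} for a given $\alpha$. Then
$$\beta_0^*=\beta_1^*=\beta_3^*=\beta^*(\alpha)/\alpha\qquad\text{for every }0<\alpha\le1.$$
\end{cor}

\begin{proof}
The steps (i) $\Rightarrow$ (ii) $\Rightarrow$ (v) $\Rightarrow$ (iv) give $\beta_0^*\le\beta_1^*\le\beta_3^*\le\beta^*(\alpha)/\alpha$. The step (iii) $\Rightarrow$ (i) allows every $0<\beta_0<\beta_2/\alpha$, so $\beta^*(\alpha)/\alpha\le\beta_0^*$.
\end{proof}

Barron's theorem now also follows without (\ref{eq:den}). We include the deduction, which is the one given in \cite{xr}.

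\begin{cor}[Barron \cite{bar}]\label{cor:2}
Let $f_0$ belong to the Kullback--Leibler support of $\Pi$. Condition {\rm(i)} of Theorem \ref{thm:1} holds if and only if one can find sets $V_n,W_n\subset\F$, measurable functions $\phi_n:\X^n\to[0,1]$ and constants $c,\gamma>0$ with
\begin{itemize}
\item[\rm(a)] $A_n\subset V_n\cup W_n$;
\item[\rm(b)] $\Pi(W_n)\le ce^{-n\gamma}$;
\item[\rm(c)] $P_{f_0}^\infty\{\phi_n>0\text{ infinitely often}\}=0$, and $E_f(1-\phi_n)\le ce^{-n\gamma}$ for all $f\in V_n$.
\end{itemize}
\end{cor}

\begin{proof}
Under (a)--(c), the sets $D_n=\{\phi_n>0\}$ form a negligible sequence and $1_{D_n^c}\le1-\phi_n$. The integral in (v) is therefore at most $2ce^{-n\gamma}$, so (v) holds, and with it (i).

Conversely, (i) provides a negligible $\{D_n\}$ satisfying (\ref{eq:test}). Take $\phi_n=1_{D_n}$, $c=1$, $\gamma=\beta_1/2$ and
$$V_n=\{f\in A_n:P_f^\infty(D_n^c)\le e^{-n\gamma}\},\qquad W_n=A_n\setminus V_n.$$
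Then (a) and (c) hold by construction, and (b) follows from (\ref{eq:test}) by Markov's inequality.
\end{proof}

We close with the version for convergence in probability, which is Theorem 2 of \cite{xr}.

\begin{thm}[Xing and Ranneby \cite{xr}]\label{thm:2}
Theorem \ref{thm:1} remains true when the following changes are made together: the convergence in {\rm(i)} is in probability; the requirement in {\rm(ii)} is $P_{f_0}^\infty\{\pi_n>e^{-n\beta_1}\}\to0$; and ``negligible'' in {\rm(iii)--(v)} means $P_{f_0}^\infty(D_n)\to0$.
\end{thm}

\begin{proof}
The steps (i) $\Rightarrow$ (ii) $\Rightarrow$ (v) $\Rightarrow$ (iv) $\Rightarrow$ (iii) are unchanged. The derivation of (\ref{eq:main}) from (iii) used no assumption on the probabilities of the $D_n$. Hence, for every $\delta>0$,
$$P_{f_0}^\infty\{e^{n\beta_0}\pi_n>\delta\}
\le P_{f_0}^\infty(D_n)+P_{f_0}^\infty\{e^{n\beta_0}1_{D_n^c}\pi_n>\delta\}\longrightarrow0,$$
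which is (i).
\end{proof}

\end{document}
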